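# Exhaustive Search Is Essentially Optimal for L1-norm Kernel PCA with Several Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing $p$ loading vectors of $L_1$-norm kernel PCA jointly. For $n$ observations and a kernel matrix of rank $r$, the known exact algorithms enumerate $n^{O(rp)}$ or $2^{np}$ sign matrices, while the known lower bounds do not grow with $p$. We show that enumeration cannot be improved substantially. Under the Exponential Time Hypothesis (ETH), the optimal exponent at fixed rank is $\Theta(rp)$ for $2\le p\le r/2$. Under randomized ETH, full-rank kernels require time $2^{np/\mathrm{polylog}\,n}$ for $p$ up to a constant fraction of $n$, even if a small constant relative error is allowed. Both results follow from a reformulation in which the orthogonality constraint acts as an adjustable coupling between the loading vectors.

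## 1 Introduction

$L_1$-norm principal component analysis (PCA) looks for orthonormal loading vectors that maximize the sum of the absolute principal scores. It is less sensitive to outliers than ordinary PCA, and its kernel version also captures non-linear structure. The price is computational. In ordinary PCA the best $p$ loading vectors can be found one after another, but this fails for the $L_1$-norm.

Kim and Klabjan [1] give a fast iteration for one loading vector and obtain the others by deflation. They set global optimization aside because of its cost, which takes two forms [4].

**Low-rank kernels.** If the kernel matrix has rank $r$, one loading vector can be found among $O(n^{r})$ candidates. For $p$ vectors, the known algorithm tries $O(n^{rp-p+1})$ combinations of candidates.

**Full-rank kernels.** If $r=n$, as is usual for non-linear kernels, one loading vector can be found among $2^n$ candidates. For $p$ vectors, the number of combinations is $2^{np}$.

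The hardness of the one-vector problem does not explain the factor $p$ in these exponents. The objective applies the same function to every loading vector, and the vectors interact only through $O(p^2)$ orthogonality equations. One could therefore hope for an exponent such as $O(r+p^2)$, or for a refinement of deflation that is nearly optimal. We rule out both. The contributions are as follows.

1. We show that $L_1$-norm PCA contains an unconstrained problem in which every loading vector has its own objective and the coupling between the vectors can be prescribed (Proposition 1).

2. Under ETH, we prove that the exact problem needs time $n^{\Omega(rp)}$ for $2\le p\le r/2$ (Theorem 1 and Corollary 1). The exponent in [4] is thus optimal up to a constant factor.

3. Under randomized ETH, we prove that there are constants $\epsilon_0>0$ and $\kappa$ such that a $(1-\epsilon_0)$-approximation needs time $2^{np/\mathrm{polylog}\,n}$ for $\kappa\le p\le n/\kappa$ (Theorem 2 and Corollary 2). For $p=\Theta(n)$, this is $2^{n^{2-o(1)}}$ for an $n\times n$ kernel matrix.

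Section 2 discusses earlier work and Section 3 gives the reformulation. Section 4 encodes Boolean formulas in the reformulated problem, and Section 5 derives the lower bounds.

## 2 Related Work

Local methods for $L_1$-norm PCA are studied in [1–3, 5–7]. The sign iteration of [2] is extended to several vectors in [3] and to kernels in [1]. Bit flipping is proposed in [5], and convergence results for the joint problem are given in [6, 7]. These works concern stationary points, whereas we consider the globally optimal value.

Exact algorithms are developed in [4], and NP-hardness for one vector is shown in [4, 8]. The one-vector problem amounts to maximizing the Euclidean norm over a zonotope. For that problem, Das et al. [9] recently proved W[1]-hardness in the dimension and showed that enumeration is essentially optimal under ETH. This is the closest result to our first theorem. It concerns $p=1$, and its exponent is linear in $r$.

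Approximation algorithms are given in [8] for one vector, with ratio $\sqrt{2/\pi}-\epsilon$, and in [10] for any number of vectors, with a constant ratio. Exceeding $\sqrt{2/\pi}$ by a constant is NP-hard for one vector [11]. Since one vector can be found in time $2^n\mathrm{poly}$, such results cannot give a lower bound above $2^{O(n)}$. We know of no earlier lower bound, exact or approximate, whose exponent grows with $p$.

Several of our tools are borrowed. Lemma 1 is a matrix variant of the Friedgut–Kalai–Naor theorem [12], proved in the usual way by hypercontractivity [13]. Packing $\Theta(\log n)$ Boolean variables into one large variable is standard in ETH reductions; see [14]. We use short probabilistically checkable proofs [15, 16], expander-based degree reduction [17], and three-stage permutation routing [18]. Routing is used to give such proofs a fixed structure in [19, 20]. What is new here is the coupling of loading vectors in Proposition 1, and encodings that let all $p$ vectors reuse the same observations and coordinates.

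## 3 Formulations with Several Loading Vectors

Let $A\in\mathbb R^{n\times r}$ have the feature vectors $\Phi(a_i)^T$ as its rows, written in orthonormal coordinates, so that $K=AA^T$. For $p\le r$, the problem is

$$
\text{maximize}\quad f(X)=\|AX\|_1\qquad\text{subject to}\quad X\in\mathbb R^{r\times p},\ \ X^TX=I. \tag{1}
$$

Here $\|\cdot\|_1$ is the sum of the absolute entries. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Logarithms are to base 2.

Writing each absolute value as a maximum over a sign gives the binary formulation [4]

$$
f^*=\max_{C\in\{-1,1\}^{n\times p}}\operatorname{tr}\,(C^TKC)^{1/2}. \tag{2}
$$

Thus $f^*$ depends only on $K$ and $p$, and appending zero columns to $A$ does not change it. Neither does splitting a row of $A$ into equal parts. From an optimal $C$, the value $f^*$ can be computed to any number of bits in polynomial time. An exact algorithm therefore distinguishes $f^*\ge b$ from $f^*\le a$ for given rationals $a<b$, and this is all we assume about it.

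Given $W\in\mathbb R^{N\times p}$, $V\in\mathbb R^{N\times m}$ and a positive definite $S\in\mathbb R^{p\times p}$, consider

$$
\underset{Y\in\mathbb R^{m\times p}}{\text{maximize}}\quad h(Y)=\|W+VY\|_1-\tfrac12\operatorname{tr}(YSY^T), \tag{3}
$$

with optimal value $h^*$. In (3), each column of $Y$ has its own offsets, and $S$ couples the columns. We embed (3) in (1) by adding observations that hold the $j$th loading vector near the $j$th coordinate axis.

Fix $\gamma=1/5000$. A random vector $g\in\{-1,1\}^p$ is an *anchor for $S$* if

1. $\mathbb E\,gg^T=S$ and $\|S-I\|\le\gamma/4$;
2. its law is a mixture that gives weight at least $1/2$ to a distribution with 8-wise independent uniform signs.

Below, $|u|$ denotes the entrywise absolute value of a vector $u$.

**Lemma 1.** *Let $g$ be an anchor and let $X_1\in\mathbb R^{p\times p}$ satisfy $\|X_1\|\le1$. There is a signed permutation matrix $P$ such that*

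$$
\mathbb E\,\big\||X_1^Tg|-\mathbf 1\big\|^2\ \ge\ \gamma\|X_1-P\|_F^2 .
$$

*Proof.* It suffices to prove the bound with $2\gamma$ for 8-wise independent signs. Let $x$ be a column of $X_1$, and put $t=g^Tx$ and $q=t^2-1$. Hypercontractivity for polynomials of degree two gives $\mathbb Eq^4\le81(\mathbb Eq^2)^2$ [13], and $\mathbb Et^4\le3$. Both bounds involve moments of order at most eight. Hence

$$
\mathbb E\,q^2(|t|+1)^2\le 9(1+3^{1/4})^2\,\mathbb Eq^2\le49\,\mathbb Eq^2 .
$$

Applying the Cauchy–Schwarz inequality to $q^2=(|t|-1)\cdot q(|t|+1)$, we get $\mathbb Eq^2\le49\,\mathbb E(|t|-1)^2$.

Let $a=\|x\|^2$, $\mu=\max_kx_k^2$, $u=1-a$ and $v=a-\mu$. Then

$$
\mathbb Eq^2=u^2+2\Big(a^2-\sum_kx_k^4\Big)\ge u^2+2av .
$$

The squared distance from $x$ to the nearest signed coordinate vector is $(1-\sqrt\mu)^2+v$. Since $a+u=1$ and $v\le a$, it is at most

$$
(u+v)^2+(a+u)v\le\tfrac52(u^2+v^2)+av\le\tfrac52(u^2+2av).
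$$

Let $P_0$ have these nearest vectors as its columns. Summing over the columns,

$$
\|X_1-P_0\|_F^2\le123\,\mathbb E\big\||X_1^Tg|-\mathbf 1\big\|^2 .
$$

Suppose that row $k$ of $P_0$ has $m_k$ nonzero entries. The rows of $X_1$ have norm at most one, so

$$
\|X_1-P_0\|_F^2\ge\sum_{m_k\ge1}(\sqrt{m_k}-1)^2\ge\tfrac16\sum_{m_k\ge1}(m_k-1).
$$

Moving the surplus entries to the empty rows gives a signed permutation matrix $P$ with $\|P-P_0\|_F^2\le12\|X_1-P_0\|_F^2$. Therefore $\|X_1-P\|_F^2\le20\|X_1-P_0\|_F^2$, and $20\cdot123\le1/(2\gamma)$. ∎

For $\eta>0$, define an instance of (1) in $\mathbb R^{p+m}$ with the rows

$$
\big(\Pr[g=u]\,u^T,\ 0\big)\ \text{ for }u\text{ in the support of }g,\qquad(\eta^2W_{i\cdot},\ \eta V_{i\cdot})\ \text{ for }1\le i\le N. \tag{4}
$$

**Proposition 1.** *Let $g$ be an anchor for $S$ and let $\beta=\sqrt{Np}\,\|W\|$. The instance (4) satisfies*

$$
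f^*\le p+\eta^2h^*+\eta^4\beta^2/\gamma. \tag{5}
$$

*Moreover, for every $Y$ with $\eta\|Y\|\le1$,*

$$
f^*\ge p+\eta^2h(Y)-\eta^4\big(p\|Y\|^4+\beta\sqrt p\,\|Y\|^2\big). \tag{6}
$$

*Proof.* Write a feasible $X$ with top block $X_1\in\mathbb R^{p\times p}$ and bottom block $\eta Y$. Then $X_1^TX_1=I-\eta^2Y^TY$ and

$$
f(X)=\mathbb E\|X_1^Tg\|_1+\eta^2\|WX_1+VY\|_1 .
$$

Put $E=X_1-I$ and note that $\|WE\|_1\le\beta\|E\|_F$.

Permuting and negating columns of $X$ preserves $f$. To prove (5), we may therefore assume that Lemma 1 holds with $P=I$. We have $X_1X_1^T-X_1^TX_1=EE^T-E^TE$, and this matrix has trace zero. Hence

$$
\begin{aligned}
\mathbb E\|X_1^Tg\|^2&=\operatorname{tr}(SX_1^TX_1)+\operatorname{tr}\big((S-I)(EE^T-E^TE)\big)\\
&\le p-\eta^2\operatorname{tr}(YSY^T)+\tfrac\gamma2\|E\|_F^2 .
\end{aligned}
$$

Every $u\in\mathbb R^p$ satisfies $2\|u\|_1=p+\|u\|^2-\||u|-\mathbf 1\|^2$. Taking $u=X_1^Tg$ and using Lemma 1, we obtain

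$$
f(X)\le p+\eta^2h(Y)+\eta^2\beta\|E\|_F-\tfrac\gamma4\|E\|_F^2 .
$$

Maximizing over $\|E\|_F$ gives (5).

For (6), let $G=\eta^2Y^TY$ and choose $X_1=(I-G)^{1/2}$. Since $\sqrt{1-t}\ge1-t/2-t^2/2$ on $[0,1]$ and $\operatorname{tr}S=p$,

$$
\mathbb E\|X_1^Tg\|_1\ge\mathbb E\,g^TX_1g=\operatorname{tr}(SX_1)\ge p-\tfrac12\operatorname{tr}(SG)-p\|G\|^2 .
$$

Also $\|E\|_F\le\|G\|_F\le\eta^2\sqrt p\,\|Y\|^2$. These two estimates give (6). ∎

## 4 Reductions

We now encode a 3-CNF formula $\varphi$ with $M$ clauses in (3). The matrix $V$ is shared by all columns of $Y$, and $S$ is shared by all rows. Only the offsets $W$ can vary freely. In the first encoding, each entry of $Y$ holds $\Theta(\log n)$ bits. In the second, each entry holds one bit, and the encoding tolerates a constant fraction of errors.

### 4.1 Low-rank Kernels

**Lemma 2.** *Let $m,p\ge2$ and $\ell\ge1$ satisfy $36M/p+3\le m\ell$. Let $S=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^T$ with $\epsilon=\gamma/(4p)$. In time polynomial in $m$, $p$ and $2^\ell$, one can construct rational $W$ and $V$ with at most $3pm^264^\ell$ rows, and rationals $h_0$, $R$ and $\delta>0$, such that*

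1. *if $\varphi$ is satisfiable, then $h(Y)=h_0$ for some $Y$ with $\|Y\|\le R$;*
2. *otherwise, $h^*\le h_0-\delta$.*

*Proof.* **Layout.** Give each occurrence of a variable its own copy, and join the copies by a cycle of implications. The resulting formula has at most $3M$ variables and $4M$ clauses, and its variable–clause incidence graph has maximum degree three.

Distribute the variables evenly over $\lfloor p/2\rfloor$ columns and the clauses evenly over the remaining columns. Put $\sigma_j=1$ for a column of the first kind and $\sigma_j=-1$ otherwise. The incidence edges form a bipartite multigraph on the columns, of maximum degree at most $36M/p+3\le m\ell$. By König's edge-coloring theorem, they can be split into $m$ groups so that the set $\mathcal E_{sj}$ of edges of group $s$ at column $j$ has at most $\ell$ elements.

Number the edges $1,2,\dots$. A *label* $x_i\in\{0,\dots,7\}$ of edge $i$ encodes an assignment to the variables of its clause that satisfies the clause. A labeling of a set of edges is *consistent* if any two labels agree on their common variables. Its *code* in column $j$ is $\sigma_j\sum_ix_i8^i$.

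Let $\mathcal V$ consist of the $m^2$ vectors $e_s$ and $e_s\pm e_t$, $s<t$, in $\mathbb R^m$. Define lists $\mathcal L_{vj}$ of at most $64^\ell$ integers as follows.

- For $v=e_s$, take the codes of the consistent labelings of $\mathcal E_{sj}$.
- For $v=e_s+e_t$, take the codes of the consistent labelings of $\mathcal E_{sj}\cup\mathcal E_{tj}$.
- For $v=e_s-e_t$, take all differences between an element of $\mathcal L_{e_sj}$ and an element of $\mathcal L_{e_tj}$.

We claim that $\varphi$ is satisfiable if and only if some matrix $Y$ with columns $y_j$ satisfies

$$
Y\mathbf 1=0,\qquad v^Ty_j\in\mathcal L_{vj}\quad\text{for all }v\in\mathcal V\text{ and all }j. \tag{7}
$$

A satisfying assignment labels all edges consistently. The resulting codes satisfy (7), because each edge appears in its row once with each sign.

Conversely, suppose that (7) holds. Each entry $Y_{sj}$ labels $\mathcal E_{sj}$. Since base-8 expansions are unique, $Y\mathbf 1=0$ implies that each edge receives the same label at both ends. The first two kinds of lists make any two edges at a column consistent. The edges at a variable thus agree on its value, which defines an assignment. The edges at a clause share one label, which satisfies the clause and agrees with this assignment. This proves the claim.

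**Objective.** Fix $v$, and let $z_0<\dots<z_d$ be the elements of $\{-1,1\}\cup\bigcup_j(\mathcal L_{vj}\cup-\mathcal L_{vj})$. Then $z_0=-z_d$ and $d\le3p\,64^\ell$. Let $\chi_{kj}=0$ if $z_k\in\mathcal L_{vj}$, and $\chi_{kj}=1$ otherwise. Define

$$
\psi_{vj}(t)=\min_k\big((t-z_k)^2+\chi_{kj}\big).
$$

The function $t^2-\psi_{vj}(t)$ is the maximum of the lines $2z_kt-z_k^2-\chi_{kj}$. Lines $k-1$ and $k$ meet at a point $\tau_{kj}$ within $1/2$ of $(z_{k-1}+z_k)/2$. Thus $\tau_{kj}\in[z_{k-1},z_k]$, and these points are nondecreasing in $k$. Comparing slopes, we find

$$
t^2-\psi_{vj}(t)=\text{const}+\sum_{k=1}^d(z_k-z_{k-1})\,|t-\tau_{kj}| .
$$

The weights in this sum do not depend on $j$, so all columns can use the same rows of $V$.

Let $\lambda=(1-\epsilon)/(4m-2)$. For each pair $(v,k)$, give $V$ the row $\lambda(z_k-z_{k-1})v^T$, and give $W$ the row with entries $-\lambda(z_k-z_{k-1})\tau_{kj}$. Since $\sum_{v\in\mathcal V}(v^Ty)^2=(2m-1)\|y\|^2$, the terms in $\|Y\|_F^2$ cancel. For a computable $h_0$, we obtain

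$$
h(Y)=h_0-\lambda\sum_{v,j}\psi_{vj}(v^Ty_j)-\tfrac\epsilon2\|Y\mathbf 1\|^2 .
$$

A solution of (7) has $h(Y)=h_0$. This proves the first statement, with $R$ equal to $mp$ times the largest $z_d$.

Let $\delta=\min\{\lambda/(16p^2),\epsilon/8\}$ and suppose that $h(Y)>h_0-\delta$. Then each $v^Ty_j$ is within $1/(4p)$ of $\mathcal L_{vj}$, and each row sum of $Y$ has absolute value below $1/2$. Round the entries of $Y$ to the nearest integers. Each $v^Ty_j$ becomes an integer within $3/(4p)$ of its list, and each row sum becomes an integer of absolute value below $3/4$. The rounded matrix satisfies (7), so $\varphi$ is satisfiable. ∎

### 4.2 Full-rank Kernels

In this subsection, Boolean values are written as $\pm1$. A constraint consists of a nonempty set of variables, called its *scope*, and a predicate on them. A family of scopes is *$k$-bounded* if each scope has at most $k$ variables and each variable lies in at most $k$ scopes. The constants $k$, $\delta$ and $\kappa$ may differ between statements. We use two known results.

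**Fact 1** ([15–17]). *There are constants $k_0$ and $\delta_0>0$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas with $M\,\mathrm{polylog}\,M$ clauses, in which each variable occurs at most $k_0$ times. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\delta_0$ of the output clauses.*

**Fact 2** (proofs of proximity [15, 16]). *For every $\delta>0$, there are a constant $q$ and a polynomial-time map from Boolean circuits of size $s$ to lists of $s\,\mathrm{polylog}\,s$ constraints, each on at most $q$ input or auxiliary variables. Every accepted input extends to an assignment satisfying all the constraints. If an input differs from every accepted input in more than a fraction $\delta$ of its bits, every extension violates at least a fraction $1/q$ of them.*

We first build a *switch*, which checks a permutation using scopes that do not depend on the permutation.

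**Lemma 3.** *For every $\delta>0$, there is $k$ with the following property. Let $w\ge2$, and let $L\ge(\log 2w)^k$ be a power of two. In time polynomial in $wL$, one can construct a $k$-bounded family of scopes on at most $kwL$ variables, including terminals $x_{ia}$ and $y_{ia}$ for $i\in[w]$ and $a\in[L]$. For every permutation $\pi$ of $[w]$, one can also construct predicates on these scopes such that*

1. *for every $u\in\{-1,1\}^w$, the assignment $x_{ia}=y_{\pi(i)a}=u_i$ extends to a satisfying assignment;*
2. *if an assignment violates $\nu$ constraints, then $x_{ia}\ne y_{\pi(i)a}$ for at most $\delta wL+k\nu$ pairs $(i,a)$.*

*Proof.* Encode $[w]$ by a systematic binary linear code of relative distance at least $1/10$, whose length $b=O(\log w)$ is a power of two. Consider a circuit whose input has three parts, each made of $w$ blocks of $b$ bits. It accepts if

- the first two parts are strings $u$ and $u'$ with every bit repeated $b$ times;
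- the third part encodes the values $\pi'(1),\dots,\pi'(w)$ of a permutation $\pi'$;
- $u'_{\pi'(i)}=u_i$ for all $i$.

A sorting network gives such a circuit of size $w\,\mathrm{polylog}\,w$.

Apply Fact 2 with $\delta/30$. For large $k$, the list has at most $wL$ constraints and $b$ divides $L$. Repeat the list until it has between $wL$ and $2wL$ members. For each $(i,a)$, add three *comparisons* involving bit $a\bmod b$ of block $i$. In the first part this bit must equal $x_{ia}$, in the second it must equal $y_{ia}$, and in the third it must equal the corresponding bit of the encoding of $\pi(i)$. Only the predicates of the last comparisons depend on $\pi$. The first statement is immediate.

The second statement is trivial if $\nu\ge wL/q$ and $k\ge q$. Otherwise, the input is within $\delta wb/10$ bits of an accepted input $(u,u',\pi')$. Each input bit occurs in $L/b$ comparisons. Hence at most $\nu+\delta wL/10$ comparisons fail when the accepted input is substituted.

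If $x_{ia}\ne y_{\pi(i)a}$, then $x_{ia}\ne u_i$, or $y_{\pi(i)a}\ne u'_{\pi(i)}$, or $\pi'(i)\ne\pi(i)$. Each index $i$ of the last kind causes at least $L/10$ failed comparisons. The number of such pairs $(i,a)$ is therefore at most $10\nu+\delta wL$.

Finally, replace every non-terminal variable by one copy per occurrence. Join the copies by equality constraints along a constant-degree graph of edge expansion at least one [17]. Taking majority values does not increase the number of violated constraints, so both statements are preserved. There are now $O(qwL)$ variables, and the scopes are $k$-bounded for large $k$. ∎

A *grid system* has an $m\times p$ array of variables, a $k$-bounded family of subsets of the rows, and a $k$-bounded family of subsets of the columns. Every column has one constraint on each subset in the first family, and every row has one constraint on each subset in the second. The predicates are arbitrary and may be always true.

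**Lemma 4.** *There are constants $k$, $\kappa$ and $\delta>0$ such that, if $\kappa\le p\le m$ and $M\le mp/(\log m)^\kappa$, one can construct in polynomial time an $m\times p$ grid system with the following property. If $\varphi$ is satisfiable, so is the system. Otherwise, every assignment violates at least $\delta mp$ constraints.*

*Proof.* Let $\delta_1=\delta_0/(6k_0)$, and take $k$ from Lemma 3 with parameter $\delta_1/8$. Let $L_1$ be the least power of two that is at least $(\log2m)^k$, and let $w_1=3\lfloor m/(3kL_1)\rfloor$. Define $L_2$ and $w_2$ from $p$ in the same way. For large $\kappa$, we have $w_1L_1\ge m/(2k)$ and $w_2L_2\ge p/(2k)$, and the formula given by Fact 1 has at most $w_1w_2/3$ clauses.

Divide $\Omega=[w_1]\times[w_2]$ into vertical triples, one for each clause, repeating literals in shorter clauses. Fill at least half of the triples with whole copies of that formula on disjoint variables. Fill the others with always true clauses on fresh variables. Let $\pi$ be a permutation of $\Omega$ that cycles through the occurrences of each variable.

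The *cost* of $u\in\{-1,1\}^\Omega$ is the number of false clauses plus the number of positions $\omega$ with $u_\omega\ne u_{\pi(\omega)}$. If $\varphi$ is satisfiable, some $u$ has cost zero. In general, reading each variable from one of its occurrences gives an assignment that violates at most $k_0$ times as many clauses as the cost of $u$. If $\varphi$ is unsatisfiable, every $u$ therefore has cost at least $\delta_1w_1w_2$.

We can write $\pi=\pi_3\pi_2\pi_1$, where $\pi_1$ and $\pi_3$ move positions within columns and $\pi_2$ moves them within rows [18]. Indeed, the bipartite multigraph joining the column of $\omega$ to the column of $\pi(\omega)$ is $w_1$-regular. A proper edge coloring with $w_1$ colors specifies the row through which each $\omega$ travels.

Index the rows of the grid by the variables of the $(w_1,L_1)$ switch and the columns by those of the $(w_2,L_2)$ switch, adding unused indices as needed. The terminal rows and columns form four blocks:

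| | $x$-columns | $y$-columns |
|---|---|---|
| $x$-rows | $U^0$ | $U^3$ |
| $y$-rows | $U^1$ | $U^2$ |

In the $x$-column $(j,b)$, use the switch predicates for the restriction of $\pi_1$ to column $j$. In the same way, use $\pi_2$ in the $y$-rows, $\pi_3^{-1}$ in the $y$-columns, and the identity in the $x$-rows. For each $a\in[L_1]$, add scopes for the vertical triples of $x$-rows with copy index $a$, and impose the clauses on them in the $x$-columns. All other predicates are always true. The scopes are $(k+3)$-bounded.

If $u$ has cost zero, fill the four blocks with copies of $u$ and of its images under $\pi_1$, $\pi_2\pi_1$ and $\pi$. The last image is $u$ itself. The auxiliary entries of different switches are disjoint, so Lemma 3 extends this to a satisfying assignment.

Now let $\varphi$ be unsatisfiable, and suppose that an assignment violates $\nu$ constraints. Each pair $(a,b)\in[L_1]\times[L_2]$ selects a $w_1\times w_2$ array from each block. If $U^0_\omega\ne U^0_{\pi(\omega)}$ in these arrays, then one of the equalities

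$$
U^0_\omega=U^1_{\pi_1(\omega)}=U^2_{\pi_2\pi_1(\omega)}=U^3_{\pi(\omega)}=U^0_{\pi(\omega)}
$$

fails. Each equality checked by a switch belongs to exactly one such chain. Summing the cost of $U^0$ over $(a,b)$ and applying Lemma 3 to every terminal row and column, we get

$$
\delta_1w_1w_2L_1L_2\le4\cdot\tfrac{\delta_1}8\,w_1w_2L_1L_2+k\nu .
$$

Thus $\nu\ge\delta_1mp/(8k^3)$. ∎

We next turn the grid system into a quadratic function of a sign matrix. The error terms in Proposition 1 involve operator norms, which may be as large as $\sqrt{mp}$ for a sign matrix. A constant gap requires norms of order $\sqrt m$, and we obtain them by masking the variables with random signs.

**Lemma 5.** *There are constants $\kappa$ and $\delta>0$ such that, if $\kappa\le p\le m$ and $M\le mp/(\log m)^\kappa$, one can construct in randomized polynomial time a number $H_0=O(mp)$ and a function*

$$
H(Z)=\langle B,Z\rangle+\tfrac12\langle Z,QZ\rangle+\tfrac12\langle Z,ZT\rangle,\qquad Z\in\{-1,1\}^{m\times p},
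$$

*as follows. The matrix $B$ is integral. The matrices $Q$ and $T$ are symmetric, with entries in $\{0,\pm1\}$, zero diagonal, and at most $\kappa$ nonzero entries per row. With probability at least $0.95$, we have $\|B\|\le\kappa\sqrt m$ and*

1. *if $\varphi$ is satisfiable, then $H(Z)=H_0$ for some $Z$ with $\|Z\|\le\kappa\sqrt m$;*
2. *otherwise, $H(Z)\le H_0-\delta mp$ for all $Z$.*

*Proof.* Apply Lemma 4 with $\lfloor m/k'\rfloor$ rows and $\lfloor p/k'\rfloor$ columns, where $k'=1+k2^k$. For each subset $D$ in the first family and each $\alpha\in\{-1,1\}^D$, add a new row $(D,\alpha)$. Set $Q_{(D,\alpha),s}=Q_{s,(D,\alpha)}=\alpha_s$ for $s\in D$, and set the other entries of $Q$ to zero. Add new columns and define $T$ in the same way. We reach size exactly $m\times p$ by padding the grid system with old rows and columns that lie in no scope and have always true predicates.

Call an entry *primary* if its row and column are both old, a *gadget* if exactly one is new, and a *corner* if both are new. The quadratic terms of $H$ join gadgets to primary entries and to corners. Each constraint with scope $D$ has its own gadgets $z_\alpha$, one for each $\alpha\in\{-1,1\}^D$.

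Draw independent uniform signs: $\rho$ for every primary entry, $\tau$ for every constraint, and $\sigma$ for every corner. A primary entry $Z_{sj}$ represents the value $\rho_{sj}Z_{sj}$ in the grid system. We define $B$ by completing the quadratic terms with linear terms, in two ways.

First, let $Z_D$ be the vector of primary entries of a constraint. Put $\theta_\alpha=|D|-1$ if $Z_D=\tau\alpha$ represents a satisfying assignment of the constraint, and $\theta_\alpha=|D|$ otherwise. The constraint contributes

$$
\sum_\alpha z_\alpha(\alpha^TZ_D-\tau\theta_\alpha).
$$

If $Z_D\ne\tau\alpha$, then $\tau\alpha^TZ_D\le|D|-2$. The sum is therefore maximized by taking $z_\alpha=\tau$ if $Z_D=\tau\alpha$, and $z_\alpha=-\tau$ otherwise. Since $\sum_\alpha\alpha=0$, the maximum is $\sum_\alpha\theta_\alpha+2$ if the constraint is satisfied and $\sum_\alpha\theta_\alpha$ if it is not.

Second, complete each term $Jzz'$ between a corner $z$ and a gadget $z'$, where $J=\pm1$, to

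$$
J(z-\sigma)z'+\sigma z .
$$

Since $|z-\sigma|=1-\sigma z$, this is at most $1$, with equality if $z=\sigma$.

Let $H_0$ be the sum of $\sum_\alpha\theta_\alpha+2$ over all constraints, plus the number of corner terms. For fixed primary entries, the maximum of $H$ is $H_0$ minus twice the number of violated constraints. This proves the claims about the values of $H$.

It remains to bound the norms. In the satisfiable case, fix a satisfying assignment of the grid system before drawing the signs, and let $Z$ be the maximizer described above. Every entry of $B$ and $Z$ is bounded by a constant. It changes sign when all the random signs are reversed, so it has mean zero. Moreover, each entry depends on $O(1)$ signs, and each sign affects $O(1)$ entries.

Greedy coloring thus writes each of $B$ and $Z$ as a sum of $O(1)$ matrices with independent, bounded, mean-zero entries. Such a matrix has expected operator norm $O(\sqrt m+\sqrt p)$ [21, Section 4.4]. Markov's inequality completes the proof. ∎

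## 5 Complexity Analysis

By the sparsification lemma [22], ETH is equivalent to the existence of $s>0$ such that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{sM})$. Randomized ETH is the same statement for bounded-error algorithms. The two theorems below are unconditional, and the hypotheses enter only in their corollaries.

**Theorem 1.** *There are a constant $c>0$ and an algorithm with the following property. Given integers $2\le p\le r/2$ and $n\ge r^8$, and a formula $\varphi$ with at most $c\,rp\log n$ clauses, it computes $A\in\mathbb Q^{n\times r}$ and rationals $a<b$ in time $n^{O(1)}$. If $\varphi$ is satisfiable, then $f^*\ge b$. Otherwise, $f^*\le a$.*

*Proof.* Let $c=10^{-5}$, $m=r-p$ and $\ell=\lfloor(\log n)/12\rfloor\ge1$. Then $m\ell\ge(r\log n)/48$. We may assume $M\ge1$, which forces $(r\log n)^2\ge1/c$ and hence $m\ell\ge6$. It follows that $36M/p+3\le m\ell$, so Lemma 2 applies. It produces at most $3pr^2\sqrt n\le n/2$ rows.

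There is an explicit 8-wise independent distribution on $\{-1,1\}^p$ whose support has at most $2(2p)^4$ elements [23]. Draw $g$ from it with probability $1-\epsilon$, and set $g=\mathbf 1$ otherwise. This is an anchor for the matrix $S$ of Lemma 2, and its support has at most $n/2$ elements.

Choose a rational $\eta>0$ of polynomial bit length such that $\eta R\le1$ and

$$
\eta^2\big(\beta^2/\gamma+pR^4+\beta\sqrt p\,R^2\big)\le\delta/4 .
$$

Form the instance (4), and split rows until there are exactly $n$. By Proposition 1, the statement holds with $b=p+\eta^2(h_0-\delta/4)$ and $a=p+\eta^2(h_0-3\delta/4)$. ∎

Let $\Lambda$ denote the bit length of the input. For fixed $r$ and $p$, the algorithm of [4] takes time $\Lambda^{O(rp)}$. The next result matches it.

**Corollary 1.** *Under ETH, there is $c'>0$ such that, for all fixed $r$ and $p$ with $2\le p\le r/2$ and $rp\ge1/c'$, problem (1) cannot be solved exactly in time $O(\Lambda^{c'rp})$. In particular, it cannot be solved in time $F(r,p)\Lambda^{o(rp)}$ for any function $F$.*

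*Proof.* Given $\varphi$, apply Theorem 1 with $n=\max\{r^8,2^{\lceil M/(crp)\rceil}\}$. The construction time and $\Lambda$ are at most $n^{c_1}$ for an absolute constant $c_1$. An algorithm as in the statement would decide $\varphi$ in time $O(n^{c_1c'rp})=O(2^{c_1c'M/c})$. This contradicts ETH if $c'$ is small enough. ∎

The instances of Theorem 1 have many more observations than dimensions, and they must be solved to high precision. The next theorem removes both features, at the cost of a polylogarithmic factor in the exponent.

**Theorem 2.** *There are constants $\epsilon_0>0$ and $\kappa$ and a randomized polynomial-time algorithm with the following property. Given integers $\kappa\le p\le n/\kappa$ and a formula $\varphi$ with at most $np/(\log n)^\kappa$ clauses, it computes a nonsingular $A\in\mathbb Q^{n\times n}$ and a rational $b>0$. With probability at least $0.9$, we have $f^*\ge b$ if $\varphi$ is satisfiable, and $f^*<(1-\epsilon_0)b$ otherwise.*

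*Proof.* Apply Lemma 5 with $m=\lfloor n/2\rfloor$, and condition on its conclusions. We choose a small constant $\epsilon$, then a small constant $\theta$, and finally $\kappa$. The constants hidden in $O(\cdot)$ do not depend on these choices.

**The instance of (3).** Set

$$
W=\epsilon B,\qquad V=I+\tfrac\epsilon2Q,\qquad S=I-\epsilon T .
$$

We have $\|W+VY\|_1=\max_Z\langle Z,W+VY\rangle$ over sign matrices $Z$. For fixed $Z$, the function $\langle Z,W+VY\rangle-\frac12\operatorname{tr}(YSY^T)$ is maximized at $Y=V^TZS^{-1}$. Since $\|Q\|,\|T\|=O(1)$ and $\|Z\|_F^2=mp$, its maximum is

$$
\langle W,Z\rangle+\tfrac12\operatorname{tr}(S^{-1}Z^TVV^TZ)=\tfrac12mp+\epsilon H(Z)+O(\epsilon^2mp).
$$

Choose $\epsilon$ so that the last term has absolute value at most $\epsilon\delta mp/4$, and put $h_0=mp/2+\epsilon H_0$. If $\varphi$ is satisfiable, then $h(Y)\ge h_0-\epsilon\delta mp/4$ for some $Y$ with $\|Y\|=O(\sqrt m)$. Otherwise, $h^*\le h_0-3\epsilon\delta mp/4$.

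**The anchor.** Split the graph of the nonzero entries of $T$ into $O(1)$ matchings. Select each matching with probability $\epsilon$, these events being disjoint. If a matching is selected, draw independent uniform signs, except that $g_k=-T_{jk}g_j$ for each of its edges $\{j,k\}$. If none is selected, draw $g$ uniformly. Then $\mathbb E\,gg^T=I-\epsilon T$, so $g$ is an anchor for $S$ when $\epsilon$ is small.

**The instance of (1).** Choose a rational $\eta$ with $\theta/2\le\eta\sqrt m\le\theta$. Since $N=m$, we have $\beta=O(m\sqrt p)$. For small $\theta$, the matrix $Y$ above satisfies $\eta\|Y\|\le1$, and the error terms in (5) and (6) are $O(\theta^4p)$.

The support of $g$ is too large to list. We replace its rows in (4) by $(g_l^T/J,0)$ for independent samples $g_1,\dots,g_J$. Symmetrization and the contraction inequality [24] give

$$
\mathbb E\sup_{\|x\|\le1}\Big|\frac1J\sum_{l=1}^J|g_l^Tx|-\mathbb E|g^Tx|\Big|\le4\sqrt{p/J}.
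$$

For $J=\lceil40000\,p/\theta^8\rceil$, the supremum is at most $\theta^4$ with probability at least $0.98$. In that case, sampling changes $f(X)$ by at most $\theta^4p$ for every feasible $X$. We conclude that

$$
\begin{aligned}
f^*&\ge p+\eta^2(h_0-\epsilon\delta mp/4)-O(\theta^4p)&&\text{if }\varphi\text{ is satisfiable},\\
f^*&\le p+\eta^2(h_0-3\epsilon\delta mp/4)+O(\theta^4p)&&\text{otherwise}.
\end{aligned}
$$

The two bounds differ by at least $\theta^2\epsilon\delta p/8-O(\theta^4p)$. For small $\theta$, this difference is a positive constant times $p$, and both bounds lie in $[p/2,2p]$. The relative gap is therefore a positive constant.

The instance has $m+J$ rows and $m+p$ columns, and both numbers are at most $n$ for large $\kappa$. Split rows and append zero columns to make it $n\times n$. Finally, add $tI$ for one of $n+1$ distinct rationals $t\in(0,2^{-n}]$, chosen so that the matrix is nonsingular. This changes $f^*$ by at most $tnp$, which preserves a constant gap. ∎

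**Corollary 2.** *Assume randomized ETH. Let $p=p(n)$ be computable in time polynomial in $n$, with $\kappa\le p(n)\le n/\kappa$ and $p(n+1)\le2p(n)$ for all large $n$. No randomized algorithm approximates $L_1$-norm kernel PCA with $p$ components within the factor $1-\epsilon_0$ in time*

$$
2^{np/(\log n)^{\kappa+1}}\,\Lambda^{O(1)} .
$$

*Proof.* Given $\varphi$ with $M$ large, take the least $n$ in the stated range with $np(n)/(\log n)^\kappa\ge M$. Then $n=M^{O(1)}$ and $np(n)/(\log n)^\kappa=O(M)$. By Theorem 2, such an algorithm would decide $\varphi$ with bounded error in time $2^{O(M/\log n)}M^{O(1)}=2^{o(M)}$. ∎

Enumerating the sign matrices in (2) takes time $2^{np}\Lambda^{O(1)}$, so Corollary 2 is tight up to the polylogarithmic factor in the exponent.

The corollary also limits every method built from one-vector subproblems, of which deflation is the simplest. A one-vector problem with $O(n)$ observations can be solved in time $2^{O(n)}\Lambda^{O(1)}$. Suppose that $p\ge(\log n)^{\kappa+2}$ in Corollary 2. Then no procedure running in time $2^{O(n)}\Lambda^{O(1)}$ can guarantee the ratio $1-\epsilon_0$, even if it receives globally optimal solutions of such subproblems for free.

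## 6 Conclusion

We have shown that the number of components multiplies the exponent in the complexity of $L_1$-norm kernel PCA. Under ETH, the exponent at fixed rank is $\Theta(rp)$ for $2\le p\le r/2$. Under randomized ETH, the full-rank problem needs time $2^{np/\mathrm{polylog}\,n}$ even at a constant relative accuracy. In the worst case, high accuracy thus costs nearly as much as trying every combination of signs.

Three questions remain. Our reductions need $r-p=\Omega(r)$, so they do not cover the pure rotation problem $p=r$. We do not know whether the polylogarithmic factor in Corollary 2 can be removed. Finally, our constant $\epsilon_0$ is small, and the largest error for which the lower bound persists is unknown.

## References

[1] C. Kim and D. Klabjan, "A simple and fast algorithm for L1-norm kernel PCA," arXiv:1709.10152.

[2] N. Kwak, "Principal component analysis based on L1-norm maximization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2008.

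[3] F. Nie, H. Huang, C. Ding, D. Luo, and H. Wang, "Robust principal component analysis with non-greedy $\ell_1$-norm maximization," *IJCAI*, 2011.

[4] P. P. Markopoulos, G. N. Karystinos, and D. A. Pados, "Optimal algorithms for $L_1$-subspace signal processing," *IEEE Trans. Signal Process.*, 2014.

[5] P. P. Markopoulos, S. Kundu, S. Chamadia, and D. A. Pados, "Efficient L1-norm principal-component analysis via bit flipping," *IEEE Trans. Signal Process.*, 2017.

[6] P. Wang, H. Liu, and A. M.-C. So, "Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis," arXiv:2107.07107.

[7] Y. Yang, "On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA," arXiv:2302.07712.

[8] M. McCoy and J. A. Tropp, "Two proposals for robust PCA using semidefinite programming," *Electron. J. Stat.*, 2011.

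[9] A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More, and M. Stargalla, "Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes," arXiv:2608.24865, 2026.

[10] A. Naor, O. Regev, and T. Vidick, "Efficient rounding for the noncommutative Grothendieck inequality," *Theory Comput.*, 2014.

[11] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, 2017.

[12] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] D. Marx, "Can you beat treewidth?" *Theory Comput.*, 2010.

[15] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

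[16] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, 2008.

[17] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[18] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[19] A. Polishchuk and D. A. Spielman, "Nearly-linear size holographic proofs," *STOC*, 1994.

[20] I. Dinur and O. Meir, "Derandomized parallel repetition via structured PCPs," *Comput. Complexity*, 2011.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[23] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, 1986.

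[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
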